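# Maintaining Contiguous Fair Allocations: How the Cost Depends on Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ indivisible goods that arrive one at a time and are placed on a line. After every arrival, each of $n$ agents with additive valuations must hold one contiguous block. The allocation must be *envy-free up to one item (EF1)* or *approximately proportional (PROPa)*, and the cost is the number of reassigned items. We ask how this cost depends on the way in which the agents disagree.

For adversarial items, two non-proportional kinds of items already force $\Theta(T^2)$ adjustments for any fixed $n\ge2$, provided that every agent values one of the two kinds.

For i.i.d. items, we determine the optimal expected cost up to a constant factor, for every fixed $n\ge 2$ and every fixed bounded distribution with positive means. For EF1 it is $\Theta(T)$, $\Theta(T^{5/4})$ or $\Theta(T^{3/2})$. For PROPa it is $\Theta(T)$, $\Theta(T\log T)$ or $\Theta(T^{3/2})$. The case is determined by $n$, the rank of the valuations, and the number of agent types. In particular, three agents can be polynomially cheaper than two. The upper bounds use online algorithms that know the distribution, and the lower bounds hold even if all items are known in advance.

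## 1 Introduction

When a shared resource grows, a fair allocation can become unfair, and old items may have to change hands. He et al. [8] proposed to count these *adjustments*. Yang [15] added the requirement that the items lie on a line in order of arrival and that every agent holds one block, as with shelves in a library.

Yang's results separate two extremes. With identical valuations, PROPa can be maintained with $O(nT)$ adjustments. With arbitrary additive valuations, PROPa needs $\Omega(T^2/n)$ adjustments and EF1 needs $\Omega(T^2)$, because the agents can be forced to trade places repeatedly.

Many populations lie between these extremes. There may be only two camps of agents, or the agents may differ only in how they trade off two kinds of items. This suggests the following question.

> *Which kinds of disagreement make contiguous fairness expensive to maintain?*

We show that worst-case analysis does not distinguish these populations, while random arrivals separate them into a few sharply different classes.

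### 1.1 Our Contributions

We first show that an adversary needs only two kinds of items to force $\Omega(T^2)$ adjustments (Theorem 3.1). This covers binary valuations for every fixed $n$. The quadratic bounds in [15] use either exponentially growing values or $n=2$.

For our main result, the value vectors of the items are drawn independently from a distribution $\mathcal D$ on $[0,1]^n$. Different agents' values for one item may be correlated arbitrarily. Two agents have the same *type* if their valuations agree almost surely up to scaling, and $q$ denotes the number of types. The *disagreement dimension* $r$ is the dimension of the linear span of the support of $\mathcal D$, minus one.

**Theorem 1.1.** *Fix $n\ge2$ and a distribution $\mathcal D$ under which every agent has positive mean value. The optimal expected number of adjustments over $T$ rounds is given by Table 1, with constants depending on $n$ and $\mathcal D$. The upper bounds are attained by online algorithms that know $\mathcal D$ and are fair in every round of every realization. The lower bounds hold even with all items known in advance.*

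**Table 1.** Expected number of adjustments for contiguous allocations of i.i.d. items.

| Disagreement | PROPa | EF1 |
|---|---|---|
| $r=0$ | $\Theta(T)$ | $\Theta(T)$ |
| $r=1,\ n=2$ | $\Theta(T^{3/2})$ | $\Theta(T^{3/2})$ |
| $r=1,\ n=3$ | $\Theta(T\log T)$ | $\Theta(T^{3/2})$ if $q=2$; $\Theta(T^{5/4})$ if $q=3$ |
| $r=1,\ n\ge4$ | $\Theta(T)$ | $\Theta(T^{3/2})$ if $q=2$; $\Theta(T^{5/4})$ if $q\ge3$ |
| $r\ge2$ | $\Theta(T)$ | $\Theta(T^{3/2})$ |

For example, let three agents value each item at $(1,1,0)$ or $(0,1,1)$ with equal probability. Then PROPa costs $\Theta(T\log T)$ and EF1 costs $\Theta(T^{5/4})$. Removing the second agent raises both costs to $\Theta(T^{3/2})$. Keeping all three agents and adding a third kind of item, $(1,0,1)$, lowers the cost of PROPa to $\Theta(T)$ but raises that of EF1 to $\Theta(T^{3/2})$.

Informally, moving a cut acts like a transfer of money, while the disagreement about the blocks performs a random walk in dimension $r(n-1)$. PROPa needs only a left-to-right order of the agents with above-average welfare. Its cost therefore reflects how often this walk returns to the origin. EF1 needs a nearly optimal order, and the optimal order changes about $\sqrt T$ times. When $r=1$ and $q\ge3$, a typical tie between two orders leaves the cuts free to slide by about $\sqrt T$ items. Sliding produces fluctuations of size $T^{1/4}$, which can be used to postpone the next change.

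### 1.2 Related Work

**Dynamic fair division.** Without contiguity, He et al. [8] maintain EF1 with $O(T^{3/2})$ adjustments. Irrevocable allocations are studied in [5, 16], and Huang and Teh [9] study reassignments that make nobody worse off. The closest work is [15]. It asks, as future work, whether random items admit better upper bounds, and Theorem 1.1 answers this for the contiguous setting. We know of no earlier subquadratic bound for this setting with nonidentical valuations.

**Fair division of contiguous blocks.** Contiguous PROPa allocations always exist [13], as do contiguous EF1 allocations [6, 10]. We use the equitable-division procedure of Misra et al. [11] and Woodall's theorem on a secretive agent [4, 14]. Our use of prices comes from envy-free division with money [3, 7].

**Necklace splitting.** Alon et al. [2] split a static random necklace using random walks and moment computations over cut positions, a method related to ours. Advani et al. [1] maintain necklace splittings under updates.

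## 2 Preliminaries

Item $g_t$ arrives in round $t$. Let $M_{a,b}=\{g_{a+1},\dots,g_b\}$ and $M_t=M_{0,t}$. Agent $i\in[n]$ has a nonnegative additive valuation $v_i$.

A *cut vector* of round $t$ is an integer vector $c$ with $0=c_0\le c_1\le\dots\le c_n=t$. Its *blocks* are $B_k(c)=M_{c_{k-1},c_k}$. An allocation consists of a cut vector and a permutation $\pi$, called the *order*, and gives block $k$ to agent $\pi(k)$. An *adjustment* occurs whenever an item has different owners in two consecutive rounds.

**Definition 2.1 (EF1).** An allocation $A$ is EF1 if for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

**Definition 2.2 (PROPa).** An allocation $A$ of $M_t$ is PROPa if $v_i(A_i)\ge\frac1n v_i(M_t)-\frac{n-1}n v^{\max}$ for all $i$, where $v^{\max}=\max_{j,\,g\in M_t}v_j(g)$.

EF1 implies PROPa [15, Proposition 2.1], and a contiguous EF1 allocation exists for all monotone valuations [10]. So both notions are feasible in every round.

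For random items, let $\mu_i=\mathbb E v_i(g)>0$, $u_i=v_i/\mu_i$ and $H=1/\min_i\mu_i$. We measure all values by $u$. Thus $u(g)\in[0,H]^n$ and $\mathbb Eu(g)=\mathbf 1$. PROPa gives each agent at least $u_i(M_t)/n-H$. Envy is at most $H$ under EF1, and also under PROPa when $n=2$.

Let $V$ and $W$ be the linear spans of the supports of $u(g)$ and $u(g)-\mathbf 1$, and let $d=\dim W$. Then $V=W+\mathbb R\mathbf 1$ and $\dim V=r+1$. A basis of $V\cap\mathbf 1^\perp$ gives linear coordinates $(w,z)\in\mathbb R\times\mathbb R^r$ on $V$ with
$$u_i=w+\langle a_i,z\rangle,\qquad \sum_i a_i=0 .$$
The points $a_i$ span $\mathbb R^r$, and agents $i,j$ have the same type exactly when $a_i=a_j$.

## 3 Adversarial Items

**Theorem 3.1.** *Fix $n\ge2$ and two kinds of items with linearly independent value vectors, such that every agent has positive value for at least one kind. There is a sequence of such items on which maintaining PROPa, and hence EF1, requires $\Omega(T^2)$ adjustments.*

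*Proof.* Rescale so that agent $i$ values the two kinds at $1+e_i$ and $1-e_i$. The $e_i$ are not all equal. Let $S(x)$ be the number of items of the first kind in $M_x$ minus the number of the second kind. For a large integer $K$, choose the items greedily so that $|S(x)-K\sin(x/K^2)|\le2$ for all $x$. The implied constants below do not depend on $K$.

In a PROPa allocation $(c,\pi)$ of round $t$, every block has length at least $t/n-O(K)$. Hence $c_k=kt/n+O(K)$, and $S(c_k)=K\sin(k\phi)+O(1)$ with $\phi=t/(nK^2)$. Put $b_k=e_{\pi(k)}-\frac1n\sum_ie_i$ and $b_{n+1}=0$. Summing the PROPa inequalities gives
$$-O(1)\le\sum_kb_k\big(S(c_k)-S(c_{k-1})\big)=K\sum_k(b_k-b_{k+1})\sin(k\phi)+O(1).$$
The last sum is a nonzero odd trigonometric polynomial, so it is negative on some interval. For large $K$, every order therefore fails within any $7nK^2$ consecutive rounds. A change of order in round $t$ costs at least $t/n-O(K)$ adjustments, and the bound follows. ∎

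## 4 Random Items

We count the adjustments in an *epoch* of rounds $T\le t\le 2T$, where $T$ is a large power of two. Upper bounds follow by summing over epochs, and lower bounds by taking the last full epoch. The letter $\kappa$ denotes a positive constant that may change from line to line, and $\|\cdot\|$ is the maximum norm. Omitted proofs are in Appendix A.

### 4.1 Fluctuations of Block Values

For an interval $I$ of items, let $\operatorname{dev}(I)=\|u(I)-|I|\mathbf 1\|$. Let $\mathcal G$ be the event that $\operatorname{dev}(I)\le\sqrt{|I|}\log T$ for all intervals $I\subseteq M_{3T}$. By Hoeffding's inequality, $\mathcal G$ fails with probability $T^{-\omega(1)}$. An epoch costs $O(T^2)$ in any case, so this failure is negligible.

Call a cut vector of round $t$ *balanced* if $|c_k-kt/n|\le T^{2/3}$ for all $k$.

**Lemma 4.1.** *On $\mathcal G$, an allocation giving each agent at least $u_i(M_t)/n-H$ has $c_k=kt/n+O(\sqrt T\log T)$. In particular, it is balanced, and a change of order between consecutive fair allocations costs $\Omega(T)$ adjustments.*

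*Proof.* Each block has length at least $t/n-O(\sqrt T\log T)$, and the lengths sum to $t$. So the $k$-th blocks of consecutive rounds share $\Omega(T)$ items. ∎

Write $X_k(c)=u(B_k(c))\in V$ and $Y_k(c)=X_k(c)-|B_k(c)|\mathbf 1\in W$. Thus $X(c)\in V^n$, and $X_{ik}$ is the value of block $k$ to agent $i$. The coordinates of $X_k$ are $(w_k,z_k)$.

**Calm cuts.** We call $c$ *$(L,x)$-calm* if $\operatorname{dev}(I)\le x(1+|I|/L)$ for every interval $I$ of at most $T/(8n)$ items that starts or ends at one of $c_1,\dots,c_n$. This includes the future items just after $c_n$. The maximal inequality for Hoeffding's exponential supermartingale gives
$$\Pr[c\text{ is not }(L,x)\text{-calm}]\le4n^2e^{-8x^2/(LH^2)}.\tag{1}$$
Suppose that $c$ is $(L,x)$-calm and that $c'$ is a cut vector of any round with $\Delta=\|c'-c\|\le T/(8n)$. Then
$$\|Y(c')-Y(c)\|\le2x(1+\Delta/L).\tag{2}$$

**Sliding cuts.** A linear functional $\Gamma(X)=\sum_k\Gamma_k(X_k)$ on $V^n$ is *length-free* if $\Gamma_k(\mathbf 1)=0$ for all $k$. We then write $\Gamma(c)=\Gamma(X(c))=\Gamma(Y(c))$. Linearly independent length-free functionals remain independent on $W^n$.

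Let $c$ be balanced and $\delta\in\mathbb Z^n$. As long as $j\|\delta\|\le T/(8n)$, the process $j\mapsto\Gamma(c+j\delta)-\Gamma(c)$ is a random walk with bounded, centered, i.i.d. steps. Indeed, different steps and different cuts cross different items. With $\Gamma_{n+1}=0$,
$$\text{the steps have positive variance if }\delta_k\ne0\text{ and }\Gamma_k\ne\Gamma_{k+1}\text{ for some }k.\tag{3}$$
The vector $\delta^*=(1,2,\dots,n)$ lengthens every block by one item. It satisfies (3) for every $\Gamma\ne0$.

**Two estimates.** An event is *local* to $c$ if it depends only on items within distance $T/(4n)$ of $c_1,\dots,c_n$. A linear map $\Lambda$ on $V^n$ *pins the cuts* if $\Lambda(p_1\mathbf 1,\dots,p_n\mathbf 1)\ne0$ for all nonzero $p$ with $\sum_kp_k=0$. Both of the following lemmas assume $r\ge1$.

**Lemma 4.2.** *Fix a constant $C$, a map $\Lambda$ that pins the cuts, and linearly independent length-free functionals $\Gamma^1,\dots,\Gamma^J$. Let $\rho_1,\dots,\rho_J\ge1$. For each balanced $c$ of round $t$, let $E_c$ be an event local to $c$ of probability at most $\varepsilon$. Then*
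$$\Pr\Big[\exists\text{ balanced }c:\ E_c,\ \|\Lambda(X(c))\|\le C,\ |\Gamma^j(c)|\le\rho_j\ \forall j\Big]=O\Big(\sqrt\varepsilon\,\prod_{j=1}^J\frac{\rho_j}{\sqrt T}\Big).$$

**Lemma 4.3.** *There is a constant $R$ such that the following holds for all fixed $A,p_0>0$. Let $c$ be balanced, let $E$ be local to $c$ with $\Pr[E]\ge p_0$, and let $U\subseteq W^n$ be a Borel set of points of norm at most $A\sqrt T$. Then*
$$\Pr\big[E,\ \operatorname{dist}(Y(c),U)\le R\big]=\Omega\big(\operatorname{vol}(U)\,T^{-nd/2}\big).$$

### 4.2 Upper Bounds for PROPa

A *policy* is a rule that computes an allocation from the items present. Our policies keep the order fixed and move the cuts slowly, but may eventually become unfair. Algorithm 1 combines policies designed for different time scales. A *window* is a set of rounds $[t,t+s)\subseteq[T,2T)$, where $s\le T/(16n)$ is a power of two that divides $t$.

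**Algorithm 1: Dyadic Scheme.** In each round:

1. For every window that starts now, choose a policy using the items present.
2. Mark a current window as *failed* if its policy returns an unfair allocation. The mark is permanent.
3. Follow the policy of the longest current window that has not failed. If there is none, return any contiguous EF1 allocation.

The output is always fair. We specify policies on $\mathcal G$, and choose arbitrarily if a construction is undefined. Let $\beta(s)$ bound the probability that $\mathcal G$ holds and a given window of length $s$ fails.

**Lemma 4.4.** *The expected number of times that Algorithm 1 switches policy or falls back to an arbitrary EF1 allocation is $O(1+T\sum_s\beta(s)/s)$ per epoch.*

*Proof.* A window is followed only after all longer windows containing it have failed, and only until it fails itself. These rounds are consecutive. There are $O(1)$ longest windows, and every other window that is followed is half of a failed window. Every fallback round is a failed window of length one. Finally, there are $T/s$ windows of length $s$. ∎

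**Theorem 4.5.** *Let $D=r(n-1)\ge1$. PROPa can be maintained with $O(T^{3/2})$ expected adjustments if $D=1$, with $O(T\log T)$ if $D=2$, and with $O(T)$ if $D\ge3$.*

*Proof.* The *greedy policy* of an order scans from the left. Each agent but the last takes the shortest block worth at least $u_i(M_t)/n$, or all remaining items if there is no such block. The last agent takes the rest. The result is proportional whenever some allocation with this order is proportional.

The thresholds are nondecreasing in $t$, and hence so is each cut, by induction on $k$. Following one greedy policy thus costs $O(T)$ in total. By Lemma 4.4, it suffices to achieve $\beta(s)=O((s/T)^{D/2})$.

In the first round $t$ of a window, choose $c$ with $|w_k-w(M_t)/n|\le H$ for all $k$. It is balanced on $\mathcal G$. Let $\bar z$ be the mean of the $z_k$, and let $\gamma=\max_k\|z_k-\bar z\|$. Use the greedy policy of an order $\pi$ that maximizes the mean $\bar\sigma$ of the numbers
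$$\sigma_k=\langle a_{\pi(k)},z_k-\bar z\rangle .$$

We claim that $\bar\sigma\ge\kappa\gamma$. The average of $\bar\sigma$ over all orders is zero. If its maximum is zero, then it vanishes for every order. Comparing orders that differ by a transposition gives $\langle a_i-a_j,z_k-z_l\rangle=0$ for all $i,j,k,l$, so $\gamma=0$. The claim follows by homogeneity and compactness.

The owner of block $k$ receives her proportional share plus $\sigma_k+O(1)$. In a round $t'$ of the window, change the length of block $k$ by $(t'-t)/n+\bar\sigma-\sigma_k$, up to rounding.

Suppose that $\rho\le\gamma<2\rho$ for a power of two $\rho\ge1$, and that $c$ is $(\rho+s,\eta\rho)$-calm. The cuts move by at most $s+O(\rho)$, which is below $T/(8n)$ on $\mathcal G$. By (2), each agent now exceeds her share of $M_{t'}$ by at least $\bar\sigma-O(1+\eta\rho)$. This is positive if $\eta$ is a small constant and $\rho$ exceeds a large constant.

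So the window fails only if $\gamma=O(1)$ or $c$ is not calm. Apply Lemma 4.2 with $\Lambda=(w_k-w_1)_k$, the $D$ coordinates of $(z_k-z_1)_{k\ge2}$, and the bound (1). We obtain
$$\beta(s)=O\Big(\sum_{\rho=1,2,4,\dots}\Big(\frac{\rho}{\sqrt T}\Big)^De^{-\kappa\rho^2/(\rho+s)}\Big)=O\big((s/T)^{D/2}\big),\tag{4}$$
as required. ∎

### 4.3 Upper Bounds for EF1

**Theorem 4.6.** *EF1 can be maintained with the following expected numbers of adjustments:*

*(a) $O(T)$ if $r=0$;*

*(b) $O(T^{3/2})$ if $r\ge1$;*

*(c) $O(T^{5/4})$ if $r=1$ and $q\ge3$.*

We prepare the proof with three lemmas. Two agents of the same type cannot both strictly prefer their own blocks, so they must be balanced in every round. The first lemma does this. It is the procedure of [11, Theorem 3] with offsets added.

**Lemma 4.7.** *For every order $\pi$, offsets $\theta\in\mathbb R^n$ and round $t$, there are a cut vector and a number $\tau$ with the following property. Each block $k$ is worth at least $\theta_k+\tau$ to its owner and, if nonempty, is worth at most $\theta_k+\tau$ after some item is removed.*

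A *certificate of margin $m$ and size $L$* at $c$ consists of an order $\pi$, prices $p\in[-L,L]^n$, and a matrix $\tilde X\in V^n$ with $|\tilde X_{ik}-X_{ik}(c)-p_k|\le H$ for all $i,k$. For $i=\pi(k)$ and every $l$, we require
$$\tilde X_{ik}=\tilde X_{il}\ \text{ if }\pi(l)\text{ has the type of }i,\qquad\tilde X_{ik}\ge\tilde X_{il}+m\ \text{ otherwise}.$$
The policy of the certificate applies Lemma 4.7 in each round, with $\theta_k=\tilde X_{\pi(k),k}$.

**Lemma 4.8.** *There is a constant $\eta>0$ such that the following holds on $\mathcal G$. Take a certificate of margin $m$ and size $L\le T^{2/3}$ at a balanced $c$ of round $t$, and let $s\le T/(16n)$. During $[t,t+s)$, its policy makes $O(\log^2T)$ adjustments per round. If $1/\eta\le m\le L+s$ and $c$ is $(L+s,\eta m)$-calm, then the policy is EF1 in all these rounds.*

*Proof.* The offsets differ by $O(T^{2/3})$. If a block were empty, every block would be worth $O(T^{2/3})$ to its owner, which contradicts $\mathcal G$. Hence the policy's cut vector $c'$ in round $t'$ satisfies
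$$X_{\pi(k),k}(c')=\theta_k+\tau+O(1).\tag{5}$$
It follows that $c'_k=kt'/n+O(T^{2/3})$.

Suppose that the cut vectors of two consecutive rounds are at distance $\Delta$. By (5), the changes in block length agree up to $O(1+\sqrt\Delta\log T)$. They sum to one, so $\Delta=O(\log^2T)$.

For the second claim, let $\Delta=\|c'-c\|\le T/(8n)$. Let $\nu_k=|B_k(c')|-|B_k(c)|$ and $e=\eta m(1+\Delta/(L+s))\ge1$. The constants below do not depend on $\eta$. By (2),
$$X_{ik}(c')=\tilde X_{ik}+\nu_k-p_k+O(e).$$
Comparing with (5) gives $\nu_k-p_k=\tau+O(e)$. Since $\sum_k\nu_k=t'-t$, we get $\Delta=O(L+s+e)$. As $e\le\eta(L+s+\Delta)$, a small $\eta$ forces $\Delta=O(L+s)$ and $e=O(\eta m)$. Therefore
$$X_{ik}(c')=\tilde X_{ik}+\tau+O(\eta m).$$
For small $\eta$, there is thus no envy between different types. Agents of the same type have equal offsets, so Lemma 4.7 gives EF1 among them. ∎

**Lemma 4.9 (Woodall [14]; see also [4, Theorem 3.6]).** *Let $n-1$ agents have nonzero, finite, nonatomic measures on an interval. The interval can be cut into $n$ subintervals such that, whichever one is removed, the others can be matched to these agents so that everyone receives a favorite among all $n$ pieces.*

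*Proof of Theorem 4.6(a).* All $u_i$ equal $w$. Apply Lemma 4.7 in every round with a fixed order and $\theta=0$. The result is EF1, so $|w(M_{c_k})-kw(M_t)/n|\le nH$. Hence $g_e$ can cross cut $k$ in a round $t>e$ only if $w(M_t)=\frac nkw(M_e)+O(1)$. Given $M_e$, the process $w(M_t)$ is nondecreasing and grows by at least $1/2$ with constant probability in each round. It therefore spends $O(1)$ expected rounds in this range. ∎

By Lemmas 4.4 and 4.8, Algorithm 1 with certificate policies has expected cost
$$O\Big(T\log^2T+T^2\sum_s\beta(s)/s\Big).\tag{6}$$
To construct certificates, we view each item as a unit interval of uniform density, so that fractional cuts make sense.

*Proof of Theorem 4.6(b).* In the first round of a window, apply Lemma 4.9 to agents $1,\dots,n-1$. Let $\hat X\in V^n$ be the values of the pieces. Letting agent $n$ pick first gives an envy-free order $\pi$. Round the cuts down to obtain $c$. Then $\|\hat X-X(c)\|\le H$, and Lemma 4.1 applies to $c$.

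Consider the bipartite graph joining agents $1,\dots,n-1$ to their favorite pieces. It has a perfect matching after any piece is deleted. So every component has exactly one more piece than agents, and there is only one component. Consequently, the graph joining *types* to their favorite pieces is connected.

Choose a spanning tree of this graph that joins every piece to its owner's type. The *slack* of a pair $(\alpha,k)$ is $\max_l\hat X_{\alpha l}-\hat X_{\alpha k}$. Let $\gamma$ be the least slack of a pair outside the tree. Such pairs exist because $q\ge2$, and $\gamma=O(\sqrt T\log T)$ on $\mathcal G$.

*Large slack gives a certificate.* Suppose that $\rho\le\gamma<2\rho$ for a power of two $\rho\ge1$. Contracting every piece into its owner's type leaves a tree on the types. We can therefore choose heights $h_\alpha\in\{0,\dots,n-1\}$ with $h_\alpha=h_{\alpha'}+1$ whenever a tree edge joins $\alpha$ to a piece owned by another type $\alpha'$.

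Give the pieces owned by type $\alpha$ the price $p_k=\rho h_\alpha/n$, and set $\tilde X_k=\hat X_k+p_k\mathbf 1$. Tree edges to other types' pieces now have slack $\rho/n$. Pairs outside the tree keep slack at least $\gamma-\rho(n-1)/n\ge\rho/n$. This is a certificate of margin $\rho/n$ and size $\rho$, and we use its policy. If $\gamma<1$, we use zero prices.

*Small slack is rare.* Let $\Lambda$ list the differences $X_{\alpha k}-X_{\alpha l}$, where $k,l$ are tree neighbors of $\alpha$. It pins the cuts because the tree is connected, and $\Lambda(X(c))=O(1)$. The pair that defines $\gamma$ closes a cycle $\alpha_1,k_1,\alpha_2,k_2,\dots$ in the tree. With cyclic indices, put
$$\Gamma(X)=\sum_j\big(X_{\alpha_j,k_j}-X_{\alpha_{j+1},k_j}\big).$$
This functional is length-free. It is nonzero because the types on the cycle are distinct. Grouping its terms by type shows that $|\Gamma(c)|=\gamma+O(1)$.

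There are $O(1)$ possible trees and cycles. By Lemma 4.8, the window fails only if $\gamma=O(1)$ or $c$ is not $(\rho+s,\eta\rho/n)$-calm. Lemma 4.2 and (1) now give the sum (4) with exponent $1$ in place of $D$. Hence
$$\beta(s)=O(\sqrt{s/T}),\tag{7}$$
and (6) is $O(T^{3/2})$. ∎

*Proof of Theorem 4.6(c).* We construct policies with
$$\beta(s)=O(s^{3/2}/T)\qquad\text{for }T^{1/10}\le s\le\sqrt T.\tag{8}$$
Longer windows use (7). Shorter windows use the policy for the smallest length covered by (8), so they have $\beta(s)=O(T^{-17/20})$. Then (6) is $O(T^{5/4})$.

*Step 1: an initial division.* Number the agents so that $a_1\le\dots\le a_n$, and put $b_h=(a_h+a_{h+1})/2$. Rank the blocks so that $z_{(1)}\le\dots\le z_{(n)}$, and call $G_h=z_{(h+1)}-z_{(h)}$ the *gaps*. For $z=(z_1,\dots,z_n)$, define $\Phi(z)\in\mathbb R^n$ by
$$\Phi_{(h)}-\Phi_{(h+1)}=b_hG_h,\qquad\sum_k\Phi_k=0.$$
This does not depend on how ties are ranked. So $\Phi$ is continuous and piecewise linear, and hence Lipschitz.

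Describe a fractional division by its vector $\xi$ of lengths. Let $w=(w_1,\dots,w_n)$ and $\bar w=w(M_t)/n$, and consider the map
$$\xi\mapsto\xi-w+\bar w\mathbf 1+\Phi(z).$$
It preserves the sum of the lengths. On $\mathcal G$, all coordinates of its image are $t/n+O(\sqrt T\log T)$. Brouwer's theorem gives a fixed point, and rounding it gives a balanced $c$ with
$$w-\bar w\mathbf 1-\Phi(z)=O(1).\tag{9}$$
For each fixed ranking, the left side is a linear map that pins the cuts.

*Step 2: sliding away from a tie.* Let $\gamma_1\le\gamma_2$ be the two smallest gaps at $c$, with $\gamma_1=G_{h_1}=z_k-z_l$. Put $\Gamma=z_k-z_l$. Since $q\ge3$, there is an index $h_2\ne h_1$ with $a_{h_2}<a_{h_2+1}$.

Let $P$ be the set of blocks of rank at most $h_2$. It contains both or neither of $k,l$. Let $\delta\in\mathbb Z^n$ lengthen each block in $P$ by $n-h_2$ and shorten every other block by $h_2$. Then $\delta_n=0$. At least one end of block $k$ moves, so $\Gamma$ and $\delta$ satisfy (3).

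Let $\lambda_0$ be a large constant power of two, and let $\lambda_1$ be the least power of two above $\log^2T$. Take the largest power of two $\lambda\in[\lambda_0,\lambda_1]$ for which
$$\gamma_1\ge\lambda\sqrt s\quad\text{or}\quad\gamma_2\ge\lambda^4s.$$
Then take the least $j\in\{0,s,2s,\dots,\lambda^3s\}$ with $|\Gamma(c+j\delta)|\ge\lambda\sqrt s$, and let $c^*=c+j\delta$. This cut vector is balanced. If $\lambda$ or $j$ does not exist, use the policy from part (b) and count the window as failed.

If $j>0$, then $\gamma_2\ge\lambda^4s$. On $\mathcal G$, sliding changes $Y$ by $O(\sqrt{\lambda^3s}\log T)=o(s)$. So the ranking is unchanged, except that $k$ and $l$ may swap. Whether or not $j=0$, every gap at $c^*$ is at least $\lambda\sqrt s$.

*Step 3: the certificate.* At $c^*$, give agent $i$ the block of rank $i$, and set
$$\tilde w=(\bar w-jh_2)\mathbf 1+\Phi(z(c^*))+nj\mathbf 1_P,\qquad\tilde X_{ie}=\tilde w_e+a_iz_e(c^*)\quad(i,e\in[n]).$$
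By (9) and the Lipschitz property, the prices $\tilde w-w(c^*)$ are $o(s)$. With ranks and gaps taken at $c^*$,
$$\tilde X_{i,(h)}-\tilde X_{i,(h+1)}=(b_h-a_i)G_h+nj\cdot[h=h_2].$$
The coefficient $b_h-a_i$ is nonnegative for $h\ge i$ and nonpositive for $h<i$. It vanishes exactly when $a_h=a_{h+1}=a_i$. For $h=h_2$ and large $\lambda_0$, the term $nj$ is at most half of the other term in absolute value. Summing over $h$ shows that we have a certificate of size $s$ and margin $m=\kappa\lambda\sqrt s$. We use its policy.

*Step 4: the failure probability.* Fix $\lambda$, the ranking, $h_1$ and $h_2$. For any balanced $c$, let $E_c$ be the local event that at least one of the following happens:

- The $\lambda$ consecutive increments of $j\mapsto\Gamma(c+j\delta)$ over $\lambda^2s$ steps each are all smaller than $2\lambda\sqrt s$ in absolute value.
- Some $c+j\delta$ with $j\in\{0,s,\dots,\lambda^3s\}$ is not $(2s,\eta m)$-calm.

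By independence and the central limit theorem, the first event has probability at most $e^{-\kappa\lambda}$. By (1), the second has probability $O(\lambda^3e^{-\kappa\lambda^2})$. By Lemma 4.8, a window with these parameters fails only if $E_c$ occurs.

If $\lambda<\lambda_1$, maximality gives $\gamma_1<2\lambda\sqrt s$ and $\gamma_2<16\lambda^4s$. Two different gaps are linearly independent length-free functionals. By (9) and Lemma 4.2, this case contributes
$$O\big(e^{-\kappa\lambda}\lambda^5s^{3/2}/T\big).$$
If no $\lambda$ exists, then $\gamma_1=O(\sqrt s)$ and $\gamma_2=O(s)$, and the same lemma with $\varepsilon=1$ gives $O(s^{3/2}/T)$. The case $\lambda=\lambda_1$ contributes $T^{-\omega(1)}$, by a union bound over all cut vectors. Summing these bounds proves (8). ∎

### 4.4 Lower Bounds

The arguments below apply to every sequence of fair allocations, so foresight does not help.

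First, $\Omega(T)$ adjustments are always needed. By Lemma 4.1, on $\mathcal G$ the first block of round $2T$ contains $\Omega(T)$ items from each of the first two blocks of round $T$. For the stronger bounds we count forced changes of order, each of which costs $\Omega(T)$.

**Theorem 4.10.** *If $n=3$ and $r=1$, then PROPa requires $\Omega(T\log T)$ expected adjustments.*

*Proof.* For $t$ divisible by $3$, cut $M_t$ into equal thirds and put $Z(t)=(z_k-\bar z)_{k\le3}$. This vector lies in the plane of vectors with sum zero, as does $a_\pi=(a_{\pi(k)})_k\ne0$.

Summing the PROPa inequalities for an allocation $(c',\pi)$ gives $\sum_ka_{\pi(k)}z_k(c')\ge-3H$. On $\mathcal G$, Lemma 4.1 then yields
$$\langle a_\pi,Z(t)\rangle\ge-O(T^{1/4}\log^{3/2}T).\tag{10}$$

Let $\omega:[0,1]\to\mathbb R^3$ traverse the Euclidean unit circle of the plane. Let $\rho\in[T^{1/3},T^{2/5}]$ be a power of two. Call $[t,t+3\rho^2]$ a *$\rho$-loop* if
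$$\|Z(t+3j)-\rho\,\omega(j/\rho^2)\|_2\le\rho/4\qquad\text{for }0\le j\le\rho^2.$$
During a loop, every order violates (10) at some time. So each loop forces a change of order.

By (3), $Z(t+3j)-Z(t)$ is a planar random walk with nonsingular covariance. By Donsker's theorem and the full support of Wiener measure, it stays within $\rho/8$ of $\rho(\omega(j/\rho^2)-\omega(0))$ with probability $\Omega(1)$. This event is local. Apply Lemma 4.3 to the set of $y$ with $\|y\|\le\sqrt T$ whose $Z$-value is within $\rho/16$ of $\rho\,\omega(0)$. It shows that $[t,t+3\rho^2]$ is a $\rho$-loop with probability $\Omega(\rho^2/T)$.

For each $\rho$, take $\Omega(T/\rho^2)$ disjoint intervals of this length. They contain $\Omega(1)$ loops in expectation. Loops with different $\rho$ are disjoint in time, because the ranges $[3\rho/4,5\rho/4]$ of $\|Z\|_2$ are disjoint. There are $\Omega(\log T)$ values of $\rho$. ∎

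The next two proofs share a construction. Let $\Gamma\ne0$ be length-free, and let $y^*\in W^n$ satisfy $\Gamma(y^*)=0$. For a small constant $\varepsilon$ and an integer $s=o(T)$, define
$$U=\big\{y\in W^n:\ \|y-\sqrt Ty^*\|\le\varepsilon\sqrt T,\ \ |\Gamma(y)-2\sqrt s|\le\sqrt s/2\big\}.$$
Then $\operatorname{vol}(U)\,T^{-nd/2}=\Omega(\sqrt{s/T})$.

Let $c^+=c+s\delta^*$, a cut vector of round $t+ns$. We say that $c$ *reverses* if $\Gamma(c^+)-\Gamma(c)\le-4\sqrt s$. This event is local. By (3) and the central limit theorem, it has probability at least $2p_0$ for all large $s$, where $p_0>0$ does not depend on $s$. If $s$ is large, $c$ reverses, and $Y(c)$ is within $R$ of $U$, then
$$\Gamma(c)\ge\sqrt s\qquad\text{and}\qquad\Gamma(c^+)\le-\sqrt s.\tag{11}$$

**Theorem 4.11.** *If $r=1$, then EF1 requires $\Omega(T^{5/4})$ expected adjustments.*

*Proof.* Sort the agents by $a_i$ and choose $h$ with $a_h<a_{h+1}$. Let $\Gamma=z_{h+1}-z_h$. Choose $y^*$ whose $z$-coordinates increase strictly from block to block, except that blocks $h$ and $h+1$ tie. Let $t$ be divisible by $n$, let $c$ cut $M_t$ equally, and let $s=\lceil K\sqrt T\rceil$ for a constant $K$ chosen below.

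By (1), there is a constant $b$, independent of $K$, such that the following local event has probability at least $p_0$: the vector $c$ reverses, and both $c$ and $c^+$ are $(\sqrt T,bT^{1/4})$-calm. By Lemma 4.3, with probability $\Omega(T^{-1/4})$ this event and $\mathcal G$ hold, and $Y(c)$ is within $R$ of $U$. Assume that this happens. By (2), $Y(c^+)-Y(c)=o(\sqrt T)$.

Let $(c',\pi)$ be EF1 in round $t$, and put $\Delta=\|c'-c\|$. Its block lengths differ by at most $H+2\|Y(c')\|$. Thus (2) gives $\Delta=O(\sqrt T+T^{-1/4}\Delta)$, so $\Delta=O(\sqrt T)$. Applying (2) again gives $z_k(c')=z_k(c)+O(T^{1/4})$, with a constant independent of $K$.

Adding the envy inequalities of the owners of blocks $k$ and $l$ gives
$$(a_{\pi(k)}-a_{\pi(l)})\big(z_k(c')-z_l(c')\big)\ge-2H.$$
All the $z_k(c)$ are at least $\sqrt KT^{1/4}$ apart. For large $K$, the agents must therefore be sorted in the same way as these numbers. The same argument applies to $c^+$ in round $t+ns$. By (11), block $h$ passes from type $a_h$ to type $a_{h+1}$.

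The epoch contains $\Omega(\sqrt T)$ disjoint intervals of this length. So it has $\Omega(T^{1/4})$ changes of order in expectation. ∎

For the last bound we need a tie from which the cuts cannot slide away. Number the types cyclically, and let $n_\alpha$ be the number of agents of type $\alpha$. Define a bipartite graph $F$ between types and blocks as follows. Each block $\alpha\le q$ is adjacent to types $\alpha$ and $\alpha+1$. The remaining blocks are leaves, and $n_\alpha-1$ of them are attached to type $\alpha$.

**Lemma 4.12.** *If $q=2$ or $r\ge2$, then for some numbering of the types there is $f\in V^n$ in which each type's favorite blocks are exactly its neighbors in $F$.*

*Proof.* The elements of $V$ are the affine functions evaluated at the points $a_\alpha$. If $q=2$, take the zero function for blocks $1$ and $2$. For a leaf, take the function that is $0$ at its own type and $-1$ at the other.

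If $r\ge2$, project the points to a plane so that they remain distinct and not all collinear. Move the origin to an interior point of their convex hull that lies on no line through two of them. Number the points by angle. Consecutive angles then differ by less than $180^\circ$.

For block $\alpha\le q$, take the linear function that equals the Euclidean norm at $a_\alpha$ and $a_{\alpha+1}$. For a leaf of type $\alpha$, take $a\mapsto\langle a,a_\alpha\rangle/\|a_\alpha\|_2$. Each function equals the norm at the neighbors of its block and is strictly smaller at the other points. ∎

**Theorem 4.13.** *If $q=2$ or $r\ge2$, then keeping all envy at most $H$ requires $\Omega(T^{3/2})$ expected adjustments. This applies to EF1, and also to PROPa when $n=2$.*

*Proof.* Let $s$ be a large constant, $K=s^{3/5}$ and $x=s^{2/5}$. Call $c$ *tied* if every type values its $F$-neighbors within $K$ of one another, and at least $T^{1/4}$ above all other blocks.

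*Step 1: a tie pins the cuts.* Let $c$ be balanced, tied and $(K,x)$-calm. Let $c'$ be a balanced cut vector of the same round that has envy at most $K$ under some order. We claim that $\Delta=\|c'-c\|\le5n^2K$.

First, every nonempty proper set $P$ of blocks is adjacent to more than $|P|$ agents. If $P$ contains all $q$ blocks of the cycle, it is adjacent to all $n$ agents. Otherwise it is adjacent to more types than it has cycle blocks, and it contains at most $n_\alpha-1$ leaves of each adjacent type $\alpha$.

Suppose that $\Delta>5n^2K$. The changes in block length from $c$ to $c'$ sum to zero, and their range is at least $\Delta/n$. So there is a nonempty proper set $P$ whose changes exceed all the others by at least $\Delta/n^2$. By (2), at $c'$ an agent adjacent to $P$ prefers her neighbor in $P$ to every block outside $P$ by at least
$$\Delta/n^2-K-4x(1+\Delta/K)>K,$$
where we used $x\le K/(8n^2)$. All these agents must receive blocks in $P$, which is impossible. This proves the claim.

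*Step 2: a sign determines the order.* With indices modulo $q$, let
$$\Gamma(X)=\sum_{\alpha=1}^q(X_{\alpha,\alpha}-X_{\alpha+1,\alpha})=\sum_{\alpha=1}^q(X_{\alpha,\alpha}-X_{\alpha,\alpha-1}).$$
This functional is nonzero and length-free.

Let $c$ be as in Step 1, and assume $\mathcal G$. An allocation with envy at most $H$ has a balanced cut vector $c'$, by Lemma 4.1. So $c'$ is within $5n^2K$ of $c$, and for large $T$ every agent receives an $F$-neighbor.

Once the leaves are assigned, one agent of each type remains. Either every type $\alpha$ receives block $\alpha$ (*forward*), or every type $\alpha$ receives block $\alpha-1$ (*backward*). Summing the envy inequalities around the cycle gives $\Gamma(c')\ge-nH$ in the first case and $\Gamma(c')\le nH$ in the second.

By (2), $\Gamma(c')=\Gamma(c)+O(x)$, with a constant independent of $s$. For large $s$, it follows that $\Gamma(c)\ge\sqrt s$ forces the forward assignment and $\Gamma(c)\le-\sqrt s$ forces the backward one.

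*Step 3: the sign changes often.* Take $f$ from Lemma 4.12, and choose $y^*\in W^n$ with $y^*_k-f_k\in\mathbb R\mathbf 1$. Then $\Gamma(y^*)=0$. Fix a round $t$ and a spanning tree of $F$.

For each $y\in U$, there are unique real lengths $\xi_k$ with sum $t$ such that every type values its tree neighbors equally in the matrix $(y_k+\xi_k\mathbf 1)_k$. These lengths are affine in $y$, with a fixed linear part. The equality for the one omitted edge is off by $|\Gamma(y)|\le3\sqrt s$.

At $y=\sqrt Ty^*$, the matrix is $\sqrt Tf$ plus a common constant. So for small $\varepsilon$, all non-neighbors are worse by $\Omega(\sqrt T)$ throughout $U$. Rounding the lengths gives a balanced cut vector $c(y)$. Put $U_c=\{y\in U:c(y)=c\}$.

Let $E_c$ be the event that all of the following hold:

- $c$ reverses;
- $c$ and $c^+$ are $(K,x)$-calm;
- $\|Y(c^+)-Y(c)\|\le K/4$;
- $Y(c)$ is within $R$ of $U_c$.

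The first three conditions are local. For large $s$ they hold together with probability at least $p_0$, by (1) and Hoeffding's inequality. The sets $U_c$ partition $U$, so Lemma 4.3 gives $\sum_c\Pr[E_c]=\Omega(T^{-1/2})$.

On $E_c$, both $c$ and $c^+$ are tied. A tied cut vector has envy at most $K$ under the forward assignment. So by Step 1, only $O(1)$ of the events $E_c$ can occur together, and
$$\Pr\Big[\bigcup_cE_c\Big]=\Omega(T^{-1/2}).$$
On this event and $\mathcal G$, Step 2 and (11) force a change of order during $[t,t+ns]$. The epoch contains $\Omega(T)$ disjoint intervals of this length, so it has $\Omega(\sqrt T)$ changes of order in expectation. ∎

Theorem 1.1 follows from Theorems 4.5, 4.6, 4.10, 4.11 and 4.13, together with the linear lower bound and the fact that EF1 implies PROPa.

## 5 Conclusion and Future Work

For i.i.d. items and a fixed number of agents, the growth rate of the cost of contiguous fairness is determined by $n$, $r$ and $q$. Several questions remain.

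- Our constants depend on $n$ and $\mathcal D$. What happens when $n$ grows with $T$, or when $\mathcal D$ is close to a distribution of smaller rank?
- Do similar bounds hold when an adversary chooses the items and only their order is random?
- We have counted adjustments without analyzing running time. Can the same bounds be attained in time polynomial in both $n$ and $T$?

## A Missing Proofs of Section 4

We use a coarse local limit theorem that needs no density or lattice assumption. The smoothing argument is standard (compare [12]).

**Lemma A.1.** *Assume $d\ge1$, and let $S_m\in W$ be a sum of $m$ independent copies of $u(g)-\mathbf 1$. Every ball of fixed radius contains $S_m$ with probability $O(m^{-d/2})$, uniformly in its center. Moreover, there is a constant $R$ such that, for each fixed $A$, we have $\Pr[\|S_m-y\|\le R]=\Omega(m^{-d/2})$ uniformly over $y\in W$ with $\|y\|\le A\sqrt m$.*

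*Proof.* The covariance is nonsingular on $W$. So the characteristic function of one step has modulus at most $e^{-\kappa\|\zeta\|^2}$ on some ball $N$ around zero. Let $h$ be a Schwartz function whose Fourier transform is supported in $N$, and let $\varphi$ be the limiting Gaussian density. Fourier inversion and dominated convergence give
$$m^{d/2}\,\mathbb Eh(S_m-y)-\varphi(y/\sqrt m)\int h\ \longrightarrow\ 0\qquad\text{uniformly in }y.$$

Take a real Schwartz function $\psi$ with $\psi(0)\ne0$ and Fourier support in $N/2$. The choice $h=\psi^2$ proves the upper bound for small balls, and covering proves it for any fixed radius. For the lower bound, take $h(y)=(R^2-\|y\|_2^2)\psi(y)^2$. Its integral is positive for large $R$, and it is at most a constant times the indicator of the ball of radius $R$. ∎

For a balanced $c$, write $Y(c)=Y^0+Y^1+Y^2$. Here $Y^0$ is the contribution of the items within distance $T/(4n)$ of the cuts. The remaining items of each block are split evenly between $Y^1$ and $Y^2$. The vectors $Y^1$ and $Y^2$ are independent of each other and of all local items, and each has $\Theta(T)$ summands in every block.

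*Proof of Lemma 4.2.* Choose linear coordinates on $W^n$ whose first $J$ coordinates are the $\Gamma^j$, and tile $W^n$ by unit cubes. Consider a cube $Q$ at distance $\varrho$ from the origin.

If $Y(c)\in Q$, then $\|Y^i\|\ge\varrho/3$ for some $i$. By Cauchy–Schwarz and Hoeffding's inequality, this occurs together with $E_c$ with probability $O(\sqrt\varepsilon\,e^{-\kappa\varrho^2/T})$. Choose $i'\in\{1,2\}\setminus\{i\}$ and condition on all items outside $Y^{i'}$. Applying Lemma A.1 to each block of $Y^{i'}$ gives
$$\Pr[E_c,\ Y(c)\in Q]=O\big(\sqrt\varepsilon\,T^{-nd/2}e^{-\kappa\varrho^2/T}\big).$$

Since $\Lambda$ pins the cuts, only $O(1)$ cut vectors of round $t$ are compatible with both $Y(c)\in Q$ and $\|\Lambda(X(c))\|\le C$. Finally, the sum of $e^{-\kappa\varrho^2/T}$ over the cubes that meet $\{|\Gamma^j|\le\rho_j\ \forall j\}$ is $O(\rho_1\cdots\rho_J\,T^{(nd-J)/2})$. ∎

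*Proof of Lemma 4.3.* For a large constant $A'$, the event $E$ and the bound $\|Y^0\|\le A'\sqrt T$ hold together with probability at least $p_0/2$. Condition on the local items and apply Lemma A.1 to each block of $Y^1+Y^2$. This gives
$$\Pr[E,\ \|Y(c)-y\|\le R]=\Omega(T^{-nd/2})\qquad\text{uniformly over }y\in U.$$
Integrate over $U$ and divide by the volume of a ball of radius $R$. ∎

*Proof of Lemma 4.7.* Let $f_k=u_{\pi(k)}-\theta_k$, and let $\tau$ be the maximum of $\min_kf_k(B_k(c))$ over all cut vectors.

Put $\ell_0=0$. Let $\ell_k$ be the least $e\in[\ell_{k-1},t]$ with $f_k(M_{\ell_{k-1},e})>\tau$, or $\infty$ if there is none. The maximality of $\tau$ gives $\ell_n=\infty$.

Put $\ell'_n=t$. Let $\ell'_{k-1}$ be the greatest $e\in[0,\ell'_k]$ with $f_k(M_{e,\ell'_k})\ge\tau$. These indices exist, by comparison with an optimal cut vector.

Take the least $k$ with $\ell_k>\ell'_k$, and use the cuts $\ell_1,\dots,\ell_{k-1},\ell'_k,\dots,\ell'_n$. Since $\ell_{k-1}\le\ell'_{k-1}\le\ell'_k<\ell_k$, block $k$ has $f_k$-value exactly $\tau$. Every other block has value at least $\tau$. By minimality, a nonempty earlier block drops to at most $\tau$ without its last item, and a nonempty later block does so without its first item. ∎
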